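# Learning Curves for Deep Bayesian Networks: A Circuit Depth Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide fully-connected networks are Gaussian processes, and on high-dimensional data their prior favors low-degree polynomials. We determine what replaces this bias at large finite width. We treat networks with a fixed number $L$ of hidden layers, the standard Gaussian prior, and a ReLU, tanh or similar activation. The inputs are $d$-dimensional and nearly orthogonal, and the width $W$ is polynomial in $d$. A *depth-$k$ circuit* is a ReLU network with $k$ hidden layers and polynomial size and weights, which for $k<L$ may read bounded-degree monomials of the input.

First, for $k<L$ and $\beta<(k+1)/(k+2)$, we prove that the network is close in $L^2$ to a depth-$k$ circuit, except with prior probability $\exp(-W^\beta)$. Second, once $W$ exceeds a suitable power of $d$, it is close to any given depth-$k$ circuit with prior probability at least $\exp(-\mathrm{poly}(d)\,W^{k/(k+1)})$. Last, we deduce the learning curve of every bounded target at $N=W^\beta$ samples, with $W=d^A$, as $d\to\infty$ and then $A\to\infty$. In the equivalence kernel ensemble the curve can drop only at $\beta=\frac12,\frac23,\dots,\frac L{L+1}$, and its $k$-th plateau is the error of the best depth-$k$ circuit. For finite datasets and a clipped output, the same holds up to a constant factor. In this regime the prior orders functions by circuit depth, and polynomial regression is its lowest level.

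## 1 Introduction

A deep neural network (DNN) with Gaussian weights becomes a Gaussian process (GP) as its width grows [Neal (1996); Lee et al. (2018)]. Cohen, Malka & Ringel (2019) used this correspondence to compute learning curves. They concluded that fully-connected DNNs have an entropic bias towards low-order polynomials. They also asked how far this lazy picture is from feature learning, and proposed finite-width corrections as a way to find out.

The GP picture leaves little room for depth. On the hypersphere, adding layers changes the eigenvalues of the kernel but not its eigenfunctions. A finite network can compose features, and it should start to do so once there is enough data. One would like to know how much data each level of composition requires, and which functions it makes learnable.

We show that there is a separate sample size for each level. With $N$ samples and width $W>N$, the number of layers that the posterior can use for computation is

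$$k=\left\lfloor\frac{\log N}{\log (W/N)}\right\rfloor ,$$

or the depth $L$ of the network if that is smaller. Any remaining layers contribute only polynomial features. This statement concerns fixed $L$, nearly orthogonal inputs, and widths that are large powers of the input dimension, and it excludes integer values of the ratio.

We make three contributions in this regime. **(1)** We prove a depth-reduction theorem for the prior: for $k<L$ and $\beta<(k+1)/(k+2)$, all but a fraction $\exp(-W^\beta)$ of networks are close to depth-$k$ circuits. **(2)** We prove a lower bound on the prior mass near each depth-$k$ circuit, with the matching power of $W$. **(3)** We obtain the resulting staircase of learning curves for every bounded target. It is exact in the equivalence kernel ensemble, and holds up to a constant factor for finite datasets and clipped outputs.

## 2 Background

Learning curves in the GP limit are well understood. The equivalence kernel (EK) approximation replaces the sum over the training set by an integral [Sollich & Williams (2005)], and Cohen et al. (2019) derived corrections to it. Ghorbani et al. (2021) proved that rotation-invariant kernel methods on the high-dimensional sphere, given polynomially many samples, fit a polynomial of bounded degree. Misiakiewicz & Saeed (2024) give non-asymptotic formulas for their error.

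At finite width, the Bayesian posterior is the equilibrium of noisy gradient descent with weight decay [Naveh et al. (2021)]. It has been studied by expansions in $1/W$ [Yaida (2020); Hanin & Zlokapa (2024)] and by kernel renormalization at $N\propto W$ [Pacelli et al. (2023)]. Papagiannouli et al. (2026) study it through large deviations at speed $W$. Vaintrob & Hänni (2026) study the dependence of learnability on width in the mean-field scaling, which differs from the standard scaling used here. Explanations of generalization through the prior mass of simple functions appear in Valle-Pérez et al. (2019) and Buzaglo et al. (2024).

The closest work is that of Rubin, Davidovich & Ringel (2025), which builds on the phase transition found by Rubin, Seroussi & Ringel (2024). They bound sample complexity by a large deviation probability under the prior. They then estimate this probability heuristically, by comparing a list of feature-learning patterns in two- and three-layer networks. In their *specialization* pattern, $n$ aligned neurons create a feature of squared kernel norm about $W/n$. Condensation of a few hidden units is also studied, by replica methods, in arXiv:2612.35680.

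Our lower bound on prior mass iterates the specialization pattern and makes it rigorous. The main new result is the converse: no configuration of the weights reaches a greater depth at a smaller power of $W$. We know of no earlier characterization of finite-width learning curves by circuit depth.

## 3 Formulation of finite-width learning curves

**Network.** Inputs lie on the unit sphere $S^{d-1}$. Put $u_0(x)=(1,x)$ and, for $1\le j\le L$,

$$u_j(x)=\Big(1,\ \tfrac{1}{\sqrt W}\phi\big(w_{j,1}\cdot u_{j-1}(x)\big),\ \dots,\ \tfrac1{\sqrt W}\phi\big(w_{j,W}\cdot u_{j-1}(x)\big)\Big),\qquad f(x)=a\cdot u_L(x). \tag{1}$$

The leading coordinate supplies the biases. Under the prior $P_0$, the vectors $w_{j,i}$ and $a$ are independent standard Gaussians.

Throughout, $L\ge1$ and $\phi$ are fixed. We assume that $\phi$ is Lipschitz and not affine, and that $\phi''$ is a signed measure with $\int(1+|z|)\,|\phi''|(dz)<\infty$. This covers ReLU, leaky ReLU, softplus, GELU, tanh and erf, with any rescaling of argument and value.

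**Data.** Inputs have law $\mu=\mu_d$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. We call $(\mu_d)$ *spread* if, for some $\eta_0>0$,

$$(\mu\otimes\mu)\big(|x\cdot x'|>d^{-\eta_0}\big)=O(d^{-n})\quad\text{for every }n. \tag{2}$$

The uniform measures on the sphere and on the cube $\{\pm d^{-1/2}\}^d$ are spread. A target is any sequence of functions $g=g_d$ with $|g|\le1$.

**Circuits.** For $k<L$, let $\mathcal C_k(C)$ consist of the ReLU networks with $k$ hidden layers and an affine output such that:

- the inputs are the monomials in $x$ of degree at most $C$;
- each hidden layer has at most $d^C$ units;
- all weights and biases are at most $d^C$ in absolute value.

In particular, $\mathcal C_0(C)$ consists of polynomials. We define $\mathcal C_L(C)$ in the same way, except that its inputs are only the coordinates of $x$. The error of the best depth-$k$ circuit is

$$\Delta_k=\inf_C\ \limsup_{d\to\infty}\ \inf_{c\in\mathcal C_k(C)}\|c-g\|^2. \tag{3}$$

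Write $[z]$ for $z$ clipped to $[-1,1]$. Let $\Delta_k^{\rm cl}$ be given by (3) with $[c]$ in place of $c$.

**Ensembles.** Fix a regulator $\sigma^2>0$. The posterior is proportional to $e^{-\mathcal L(f)/2\sigma^2}P_0(df)$, where $\mathcal L$ is one of

$$\mathcal L_{\rm EK}=N\|f-g\|^2,\qquad \mathcal L_{\rm cl}=\sum_{n=1}^N\big([f(x_n)]-g(x_n)\big)^2,\qquad \mathcal L_{\rm lin}=\sum_{n=1}^N\big(f(x_n)-g(x_n)\big)^2. \tag{4}$$

The points $x_n$ are drawn independently from $\mu$. The first choice is the EK ensemble of Cohen et al., with the finite-width prior in place of the GP. We write $\langle\cdot\rangle$ for posterior averages and $\mathbb E_D$ for the average over datasets.

## 4 The entropic bias of fully-connected networks

Define

$$\beta_k=\frac k{k+1}\quad(0\le k\le L),\qquad \beta_{L+1}=\infty .$$

**Theorem 1 (depth reduction).** *Let $(\mu_d)$ be spread. Fix $0\le k\le L$, $0<\beta<\beta_{k+1}$, $A\ge1$ and $\varepsilon>0$. There is $C$ such that, for all large $d$ and all $d\le W\le \lceil d^A\rceil$,*

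$$P_0\Big(\inf_{c\in\mathcal C_k(C)}\|f-c\|>\varepsilon\Big)\le\exp(-W^\beta).$$

**Theorem 2 (prior mass).** *Fix $0\le k\le L$, $C$ and $\varepsilon>0$. There is $C'$ such that, for all large $d$, all $W\ge d^{C'}$, every law $\mu$ on the sphere and every $c\in\mathcal C_k(C)$,*

$$P_0\big(\|f-c\|\le\varepsilon\big)\ge\exp\big(-d^{C'}W^{k/(k+1)}\big).$$

The exponents come from a simple count, in which we ignore powers of $d$. Suppose a function can be read from one layer by a vector of squared norm $T$. Feeding it to one neuron of the next layer costs about $T$ in log-probability. A budget $t$ therefore pays for $t/T$ such neurons, and their average can be read by a vector of squared norm $TW/t$. Each level of composition multiplies $T$ by $W/t$. After $k$ levels the readout costs $(W/t)^k$, which fits the budget when $t\ge W^{k/(k+1)}$. App. D turns this count into a proof of Theorem 2.

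Theorem 1 must cover every way of spending the budget, and its proof in App. C has three ingredients.

1. Except with probability $e^{-\Omega(t)}$, a layer consists of neurons copied from two typical layers, together with at most $t$ exceptional neurons.
2. The copied neurons act as polynomials, up to a noise that has very small correlation with every fixed function.
3. The exceptional neurons act as true gates, but a signal passing through them shrinks by about $\sqrt{t/W}$.

The main difficulty is that the noise is of constant size and is correlated with the signal, while the readout can amplify errors by $\sqrt t$. We show that its only effect on an exceptional neuron, at the required precision, is to smooth the activation function.

## 5 Generalization at finite width

Set $W=\lceil d^A\rceil$ with $A\ge1$, and $N=\lceil W^\beta\rceil$. Below, $o_A(1)$ tends to zero as $A\to\infty$, and

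$$\kappa_\sigma=\frac{2/\sigma^2}{1-e^{-2/\sigma^2}} ,$$

which tends to $1$ for large $\sigma$.

**Theorem 3 (the depth staircase).** *Let $(\mu_d)$ be spread, $|g|\le1$, $0\le k\le L$ and $\beta_k<\beta<\beta_{k+1}$.*

*(a) In the EK ensemble,*

$$\Delta_k\le\limsup_{d\to\infty}\|\langle f\rangle-g\|^2\le\limsup_{d\to\infty}\big\langle\|f-g\|^2\big\rangle\le\Delta_k+o_A(1).$$

*(b) For a finite dataset and a clipped output,*

$$\Delta_k^{\rm cl}\le\limsup_{d\to\infty}\mathbb E_D\big\langle\|[f]-g\|^2\big\rangle\le\kappa_\sigma\Delta_k^{\rm cl}+o_A(1).$$

*(c) For a finite dataset and a linear output,*

$$\limsup_{d\to\infty}\mathbb E_D\|\langle f\rangle-g\|^2\ge\Delta_k,\qquad \limsup_{d\to\infty}\mathbb E_D\big\langle\|[f]-g\|^2\big\rangle\le\kappa_\sigma\Delta_k+o_A(1).$$

*The lower bounds need only $0<\beta<\beta_{k+1}$. The upper bounds need only $\beta>\beta_k$.*

The proof is in App. E. Note that the upper bound in (c) clips the prediction at test time, whereas the lower bound does not.

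In settings (a) and (b), say that $g$ is *learned at exponent $\beta$* if the error tends to zero as $d\to\infty$ and then $A\to\infty$. Theorem 3 immediately gives the following.

**Corollary 4.** *Let $(\mu_d)$ be spread and $|g|\le1$. If $g$ is learned at some exponent, then the infimum of such exponents is $k/(k+1)$. Here $k\le L$ is the least depth with $\Delta_k=0$ in setting (a), or with $\Delta_k^{\rm cl}=0$ in setting (b).*

The only possible exponents are therefore $0,\frac12,\frac23,\dots,\frac L{L+1}$. For $\beta<\frac12$ we recover the polynomial picture of Cohen et al. for the actual finite network. The last transition occurs at $\beta=L/(L+1)$, where $N/W$ still tends to zero.

## 6 Examples

Let $\mu$ be uniform on the cube, and identify the coordinates with bits. Put $q=\lfloor\log\log d\rfloor$ and $n=\lfloor d/q\rfloor$, and arrange $nq$ of the bits in an array $(b_{ij})$. The *generalized inner product* is

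$$g_{\rm GIP}=(-1)^{\sum_{i\le n}\prod_{j\le q}b_{ij}} .$$

**Proposition 5.** *Let $L\ge3$. The parity of all $d$ bits has $\Delta_0=1$ and $\Delta_1=0$. The generalized inner product has $\Delta_0=\Delta_1=1$ and $\Delta_2=0$.*

The second statement is a version of the bounds of Babai et al. (1992) and Håstad & Goldmann (1991). App. F gives the short proof.

In the EK ensemble and the limit of Theorem 3, the error for parity thus falls from $1$ to $0$ at $\beta=\frac12$. The error for $g_{\rm GIP}$ does so at $\beta=\frac23$. This holds for every fixed $L\ge3$, so adding layers moves neither transition.

## 7 Discussion and Outlook

For spread inputs and widths that are large powers of $d$, the prior of a fully-connected network ranks functions by the depth needed to compute them. The passage from lazy learning to full use of the architecture takes place in at most $L$ steps, each of which makes one more layer available.

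Several limitations remain. The two bounds match in the power of $W$ but not in the accompanying powers of $d$, which is why we take $A\to\infty$. We do not determine the error at the critical values $\beta=\beta_k$. The results concern equilibrium and give no bound on the time needed to reach it.

We have also exhibited targets only for the first two steps. By Theorem 3(a), the EK curve drops at $\beta_k$ exactly when $\Delta_k<\Delta_{k-1}$. Finding such targets for larger $k$ is a depth-separation problem for polynomial-size networks, of a kind that meets known barriers in circuit complexity [Vardi & Shamir (2020)]. It would be interesting to find the corresponding staircase for convolutional networks.

## Appendix A. Notation and standard tools

Constants may depend on all fixed parameters, but not on $d$ or $W$. The Euclidean norm is $|\cdot|$, and $Z$ is a standard Gaussian. The smoothing of a function $\psi$ is $\psi_\tau(z)=\mathbb E\psi(z+\sqrt\tau Z)$. For a vector-valued map $r$ on the sphere,

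$$\|r\|^2=\int|r|^2d\mu,\qquad \|r\|_{\rm op}=\sup_{|y|=1}\|y\cdot r\|=\sup_{\|h\|=1}\Big|\int hr\,d\mu\Big| .$$

We use the following facts.

**(F1) Two-point control** [Talagrand (1995), Theorem 3.1.1]. Let $w_1,\dots,w_W$ be independent, and let $\mathcal T$ be a set of configurations of probability at least $\frac12$. With probability at least $1-4\cdot2^{-t}$, there are $y,y'\in\mathcal T$ such that $w_i\in\{y_i,y_i'\}$ for all but at most $t$ indices $i$.

**(F2) Rudelson's inequality** [Rudelson (1999)], in its usual form after symmetrization. For i.i.d. vectors $R_1,\dots,R_W$ in a Hilbert space,

$$\mathbb E\Big\|\sum_iR_i\otimes R_i\Big\|_{\rm op}\le2W\|\mathbb E R_1\otimes R_1\|_{\rm op}+O(\log W)\,\mathbb E\max_i\|R_i\|^2 .$$

The ambient dimension does not enter, because the vectors span at most $W$ dimensions.

**(F3) Gaussian concentration.** Let $\Gamma$ be a centered Gaussian vector in a Hilbert space with $\mathbb E\|\Gamma\|^2\le B^2$ and variance at most $b^2$ in every unit direction. Then $P(\|\Gamma\|>B+zb)\le e^{-z^2/2}$, so $(\mathbb E\|\Gamma\|^W)^{1/W}\le B+O(b\sqrt W)$. A standard Gaussian matrix with $W$ rows and at most $W+1$ columns has operator norm at most $3\sqrt W$, except with probability $e^{-\Omega(W)}$. The $L^W$ norm of this operator norm is $O(\sqrt W)$.

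**Infinite-width kernels.** Put $K_0(z)=1+z$, $s_j=K_j(1)$ and $p_j=K_j(0)$, where

$$K_{j+1}(z)=1+\mathbb E\phi(X)\phi(X')$$

and $(X,X')$ is centered Gaussian with variances $s_j$ and covariance $K_j(z)$. Since $\phi$ is not constant, $1\le p_j<s_j$.

By the Hermite expansion, $K_{j+1}$ is a power series in $K_j$ with nonnegative coefficients. Infinitely many are nonzero, because $\phi$ is not a polynomial. Hence for $j\ge1$ every Taylor coefficient of $K_j(z)$ is positive.

Coupling through matrix square roots shows that $\mathbb E\phi(X)\phi(X')$ is $\frac12$-Hölder in the covariance matrix, with a constant of polynomial growth. Given layer $j-1$, the quantity $u_j(x)\cdot u_j(x')-1$ is an average of $W$ i.i.d. terms, and all moments of $|u_{j-1}(x)|$ are bounded. Induction on $j$ therefore gives, for some $\eta>0$,

$$\sup_{x,x'}\mathbb E_{P_0}\big(u_j(x)\cdot u_j(x')-K_j(x\cdot x')\big)^2=O(W^{-\eta}). \tag{5}$$

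## Appendix B. Operations on circuits

Here "polynomial" means $d^{O(1)}$. A function is *computable in depth $l$* if, for every $n$, it is uniformly within $d^{-n}$ of an element of $\mathcal C_l(C)$ for some constant $C$. Such functions are polynomially bounded on the sphere.

**Lemma 6.** *In (a)–(c), let all depths that occur be less than $L$.*

*(a) Depth $l$ is contained in depth $l+1$. It is closed under linear combinations with polynomially many, polynomially bounded coefficients.*

*(b) A function of boundedly many depth-$l$ functions is computable in depth $l+1$, provided its values and Lipschitz constant are polynomially bounded on boxes of polynomial size.*

*(c) The product of functions of depths $l$ and $l'$ is computable in depth $l+l'$.*

*(d) Fix $s>0$. On any interval of polynomial length, ReLU is approximated to any inverse polynomial accuracy by a one-hidden-layer network with activation $\phi_s$ and polynomial size and weights.*

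*Proof.* (a) Use $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, and place circuits side by side.

(b) Extend the outer function periodically by reflection. A Fejér mean of polynomial degree approximates it to the required accuracy. Each term is a sinusoid of a linear form, and its piecewise linear interpolant on a fine grid is a sum of polynomially many ReLUs.

(c) The case $l=l'=0$ is clear. If $l=l'\ge1$, part (b) gives depth $l+1\le2l$. If $l<l'$, write the second factor as an affine combination of terms $\mathrm{ReLU}(c_i)$, with $c_i$ of depth $l'-1$. The first factor $c$ also has depth $l'-1$. So each $c\cdot\mathrm{ReLU}(c_i)$ is computable in depth $l'$ by (b).

(d) Let $B(z)=\phi_s(z+1)-2\phi_s(z)+\phi_s(z-1)$. This is the convolution of the nonzero measure $\phi''$ with a Gaussian and a triangle function. Thus $B$ is Lipschitz, $\int(1+|z|)|B|<\infty$, and $\hat B(\omega)\ne0$ for some $\omega\neq0$. In the identity

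$$\hat B(\omega)e^{i\omega z}=\int B(z-b)e^{i\omega b}\,db ,$$

truncate the integral at polynomial distance and replace it by a Riemann sum. This approximates sinusoids, and rescaling $z$ gives all frequencies. A Fejér mean then approximates ReLU. ∎

## Appendix C. Proof of Theorem 1

Suppose first that $k=L$. For a large constant $C$, all weights are at most $d^C$ except with probability $\exp(-W^\beta)$. Replacing $\phi$ by a fine piecewise linear interpolant then gives the required circuit.

From now on $k<L$. Fix $\beta'\in(\beta,\beta_{k+1})$ and put

$$t=W^{\beta'},\qquad\delta=t/W .$$

### C.1 Graded maps

We write $X\prec Y$ for $X\le(\log W)^{O(1)}Y$. An event is *overwhelming* if it fails with probability $e^{-\Omega(t)}$. A set of inputs, or of pairs of inputs, is *negligible* if its measure decays faster than every power of $W$. All constants and rates of convergence are deterministic.

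We often use the following consequence of Fubini's theorem and Markov's inequality. If a statement is overwhelming for each input, uniformly, then with overwhelming probability it holds outside a negligible set of inputs. The same is true for pairs.

A map $v$ from the sphere to a Euclidean space of polynomial dimension is **graded** if there are maps $v^{(0)},\dots,v^{(k)}$ with the following properties. Each coordinate of $v^{(l)}$ lies in $\mathcal C_l(O(1))$, and, with $v^{(-1)}=0$,

$$|v-v^{(l)}|\prec\delta^{(l+1)/2}\qquad(-1\le l\le k) \tag{6}$$

outside a negligible set.

**Lemma 7.** *Inner products of graded maps are graded. So is any polynomial of bounded degree, with coefficients $\prec1$, in boundedly many graded scalars.*

*Proof.* Let $v,y$ be graded. Put $v_i=v^{(i)}-v^{(i-1)}$, so that $|v_i|\prec\delta^{i/2}$, and define $y_i$ likewise. By Lemma 6, the sum $\sum_{i+i'\le l}v_i\cdot y_{i'}$ is computable in depth $l$. It differs from $v\cdot y$ by

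$$(v-v^{(l)})\cdot y+\sum_{i\le l}v_i\cdot(y-y^{(l-i)}),$$

whose absolute value is $\prec\delta^{(l+1)/2}$. The second claim follows by iteration. ∎

### C.2 Decomposition of a layer

**Proposition 8.** *Fix $0\le j\le L$ and write $u=u_j$, $s=s_j$, $p=p_j$. There is $\eta>0$ such that for every $\varepsilon>0$ there is $\gamma>0$ for which the following holds with overwhelming probability. There are a set $G$ with negligible complement, a unit vector $e$, a graded map $v$ and a graded scalar $\rho$ such that, with $r=(u-v)1_G$:*

*(H1) On $G$, $|u|^2=s+O(W^{-\eta})$ and $e\cdot u=\sqrt p+O(W^{-\eta})$. Outside a negligible set of pairs, $u(x)\cdot u(x')=p+O(W^{-\eta})$.*

*(H2) On $G$, $\rho=s+o(1)$ and $e\cdot v=\sqrt p+o(1)$. If $j\ge1$, then $|v|^2\le|u|^2-\gamma$ on $G$. If $j=0$, then $v=u$ and $\rho=|u|^2$.*

*(H3) $\|r\|_{\rm op}\prec W^{-1/2}$, $\ \|(|u|^2-\rho)1_G\|\prec W^{-1/2}$, and $\|r\|\le\varepsilon$.*

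For $j=0$, take $e=(1,0)$, $v=u$ and $\rho=2$. The statement about pairs follows from (2), since $W\le\lceil d^A\rceil$.

For the induction step, condition on the first $j$ layers. Assume the conclusion for layer $j$ with an accuracy $\varepsilon_0$ to be chosen below. Let $w_1,\dots,w_W$ be the weights of the next layer. The objects belonging to that layer are denoted $u^+,v^+,s^+$ and so on.

We must approximate both $u^+$ and $|u^+|^2$. We therefore treat the two functions $\psi\in\{\phi,\phi^2\}$ together.

#### Step 1. A polynomial surrogate for one neuron

Let $w$ be a standard Gaussian vector and $b=w\cdot e$. For $x\in G$, write

$$u=me+u_\perp,\qquad v=\tilde me+v_\perp,\qquad n=|u_\perp|^2,\qquad\tilde n=\rho-\tilde m^2,$$

where $u_\perp$ and $v_\perp$ are orthogonal to $e$. Put $m_*=\sqrt p$ and $n_*=s-p>0$. By (H1) and (H2),

$$(m,n)=(m_*,n_*)+O(W^{-\eta}),\qquad(\tilde m,\tilde n)=(m_*,n_*)+o(1),\qquad|v_\perp|^2\le n_*+o(1).$$

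Let $\mathrm{he}_q$ be the orthonormal Hermite polynomials, and put $H_q(y)=|y|^q\,\mathrm{he}_q(w\cdot y/|y|)$. This is a polynomial in $w\cdot y$ and $|y|^2$. It is independent of $b$ when $y\perp e$, and

$$\mathbb EH_q(y)H_{q'}(y')=1_{q=q'}\,(y\cdot y')^q .$$

Conditionally on $b$, the Hermite expansion reads

$$\psi(w\cdot u)=\sum_{q\ge0}\alpha_q(bm,n)H_q(u_\perp),\qquad \alpha_q(z,n)=n^{-q/2}\,\mathbb E\big[\psi(z+\sqrt nZ)\,\mathrm{he}_q(Z)\big].$$

The functions $\alpha_q$ are smooth. For $n$ near $n_*$, each of their derivatives is $O(1+z^2)$.

Fix an integer $D$. Let $\tilde\alpha_q(b;\cdot,\cdot)$ be the Taylor polynomial of order $D$ of the map $(m,n)\mapsto\alpha_q(bm,n)$ at $(m_*,n_*)$. Its coefficients are bounded by a polynomial in $|b|$. Define

$$\Pi_\psi(w;x)=\sum_{q\le D}\tilde\alpha_q(b;\tilde m,\tilde n)H_q(v_\perp),\qquad R_\psi=\big(\psi(w\cdot u)-\Pi_\psi\big)1_G .$$

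On $G$ we have $R_\psi=R^{\rm I}+R^{\rm II}+R^{\rm III}$, where

$$\begin{aligned}
R^{\rm I}&=\sum_{q>D}\alpha_q(bm,n)H_q(u_\perp),\\
R^{\rm II}&=\sum_{q\le D}\big[\alpha_q(bm,n)-\tilde\alpha_q(b;\tilde m,\tilde n)\big]H_q(u_\perp),\\
R^{\rm III}&=\sum_{q\le D}\tilde\alpha_q(b;\tilde m,\tilde n)\big[H_q(u_\perp)-H_q(v_\perp)\big].
\end{aligned}$$

Take $D\ge1/\eta$. We claim that

$$\sup_{\|h\|=1}\mathbb E\Big(\int hR_\psi\,d\mu\Big)^2\prec\frac1W. \tag{7}$$

*First term.* By Parseval and Cauchy–Schwarz,

$$|\mathbb ER^{\rm I}(x)R^{\rm I}(x')|\le O(1)\left(\frac{|u_\perp(x)\cdot u_\perp(x')|}{|u_\perp(x)|\,|u_\perp(x')|}\right)^{D+1}.$$

The right side is bounded, and by (H1) it is $O(1/W)$ outside a negligible set of pairs. This kernel therefore has Hilbert–Schmidt norm $O(1/W)$.

*Second term.* Taylor's theorem gives

$$\mathbb E(R^{\rm II})^2=O\big(W^{-2}+(m-\tilde m)^2+(n-\tilde n)^2\big).$$

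Here $m-\tilde m=e\cdot r$ and $|n-\tilde n|\le\big||u|^2-\rho\big|+O(|e\cdot r|)$. By (H3), the integral over $G$ is $\prec1/W$.

*Third term.* Given $b$, the $q$-th summand contributes

$$\Big|\int_Gh\,\tilde\alpha_q\,\big(u_\perp^{\otimes q}-v_\perp^{\otimes q}\big)\,d\mu\Big|^2 .$$

Up to permutations of factors, the difference of tensors is a sum of $q$ terms $r_\perp\otimes T$. Here $r_\perp=u_\perp-v_\perp$ and $|T|=O(1)$. Expanding $T$ in an orthonormal basis gives, for every function $h_1$,

$$\Big|\int_Gh_1\,r_\perp\otimes T\,d\mu\Big|^2\le\|r\|_{\rm op}^2\int_Gh_1^2|T|^2d\mu .$$

Take $h_1=h\tilde\alpha_q$ and average over $b$. This proves (7).

We also need the total size of $R_\phi$. With the coefficients $\alpha_q$ of $\psi=\phi$, put

$$\pi_D=\sum_{q>D}n_*^q\,\mathbb E\,\alpha_q(bm_*,n_*)^2 .$$

Then $\pi_D\to0$ as $D\to\infty$, and $\pi_D>0$ because $\phi$ is not a polynomial. The same decomposition gives

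$$\mathbb E\|R_\phi\|^2\le3\pi_D+C_D\,\varepsilon_0^2+o(1),$$

with $C_D$ independent of $\varepsilon_0$. Since $\eta$ does not depend on $\varepsilon_0$, we may choose first $D$ and then $\varepsilon_0$ so that, for large $d$,

$$\mathbb E\|R_\phi\|^2\le\varepsilon^2/40. \tag{8}$$

Finally, let $\zeta(w)=\phi_{n_*}(bm_*)$, so that $\mathbb E\zeta^2=p^+-1$. Orthogonality of the $H_q$ gives, uniformly on $G$,

$$\mathbb E\Pi_\phi^2\le s^+-1-\pi_D+o(1),\qquad\mathbb E\,\zeta\Pi_\phi=p^+-1+o(1),\qquad\mathbb E\Pi_{\phi^2}=s^+-1+o(1). \tag{9}$$

#### Step 2. All but $t$ neurons are typical

Call a configuration $(w_1,\dots,w_W)$ *typical* if it has the following three properties.

- **(T1)** $\|\sum_iy_iR_\psi(w_i;\cdot)\|\prec|y|$ for all $y\in\mathbb R^W$ and both choices of $\psi$.
- **(T2)** $\frac1W\sum_i\|R_\phi(w_i;\cdot)\|^2\le\varepsilon^2/4$.
- **(T3)** For all $i$, $|w_i\cdot e|\le\log W$. Outside a negligible set of inputs, $|w_i\cdot(v-v^{(l)})|\le|v-v^{(l)}|\log W$ for all $i$ and all $-1\le l\le k$.

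On $G$, the quantity $|R_\psi|$ is bounded by a fixed polynomial in $|b|$, $|w\cdot u|$ and $|w\cdot v|$. Moments of order $\log W$ then show that $\mathbb E\max_i\|R_\psi(w_i;\cdot)\|^2\prec1$. By (F2), (7) and Markov's inequality, (T1) holds with probability $1-o(1)$ for a suitable power of $\log W$.

By (8), property (T2) has probability at least $0.9$. By Gaussian tails and Fubini's theorem, (T3) has probability $1-o(1)$, with an exceptional set of measure at most $e^{-(\log W)^2/4}$.

Now apply (F1). With overwhelming probability there is a set $S$ with $|S|\le t$ such that each $w_i$ with $i\notin S$ is copied from one of two typical configurations. So (T1)–(T3) hold for the indices $i\notin S$, with the bounds in (T1) and (T2) doubled. By (F3), we may also assume that the matrix $(w_i)$ has norm at most $3\sqrt W$.

For $i\notin S$, property (T3) shows that $w_i\cdot v$ is graded. The function $\Pi_\psi(w_i;\cdot)$ is a polynomial of bounded degree in $w_i\cdot v$, $e\cdot v$, $|v|^2$ and $\rho$, with coefficients $\prec1$. By Lemma 7 it is graded, uniformly in $i$. Hence

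$$W^{-1/2}\big(\Pi_\phi(w_i;\cdot)\big)_{i\notin S}\quad\text{and}\quad\frac1W\sum_{i\notin S}\Pi_{\phi^2}(w_i;\cdot)\quad\text{are graded.} \tag{10}$$

#### Step 3. The noise only smooths the activation

On $G$ put $\tau=|u|^2-|v|^2$, and define

$$F_{\psi,i}=\big(\psi(w_i\cdot u)-\psi_\tau(w_i\cdot v)\big)1_G .$$

We claim that, with overwhelming probability,

$$\sup_{|y|=1}\Big\|\sum_iy_iF_{\phi,i}\Big\|\prec1,\qquad\max_{I\subseteq\{1,\dots,W\}}\Big\|W^{-1/2}\sum_{i\in I}F_{\phi^2,i}\Big\|\prec1. \tag{11}$$

For $j=0$ we have $F_{\psi,i}=0$, so let $j\ge1$. For $0\le\lambda<1$, put $v_\lambda=v+\lambda r$ and $\tau_\lambda=|u|^2-|v_\lambda|^2$. By convexity and (H2), $\tau_\lambda\ge(1-\lambda)\gamma$ on $G$. The heat equation gives

$$\frac d{d\lambda}\psi_{\tau_\lambda}(w\cdot v_\lambda)=\psi'_{\tau_\lambda}(w\cdot v_\lambda)\,(w\cdot r)-\psi''_{\tau_\lambda}(w\cdot v_\lambda)\,(v_\lambda\cdot r). \tag{12}$$

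The integral of (12) over $\lambda\in[0,1)$, at $w=w_i$, is $F_{\psi,i}$.

We decouple (12) by a Gaussian rotation, in the manner of Maurey and Pisier [Pisier (1986)]. Define $\theta_\lambda\in(0,\pi/4]$ by

$$\tan^2\theta_\lambda=\frac{\gamma(1-\lambda)}{2(s+1)},$$

so that $|v_\lambda|^2\tan^2\theta_\lambda\le\tau_\lambda/2$ on $G$. Let $\tilde w_i$ be independent copies of the $w_i$, and put

$$X_i=w_i\cos\theta_\lambda+\tilde w_i\sin\theta_\lambda,\qquad Y_i=w_i\sin\theta_\lambda-\tilde w_i\cos\theta_\lambda .$$

These are independent standard Gaussian vectors. For $x\in G$, let

$$\xi_i(x)=\psi'_{\tau_\lambda-|v_\lambda|^2\tan^2\theta_\lambda}\big(X_i\cdot v_\lambda/\cos\theta_\lambda\big).$$

The argument here equals $w_i\cdot v_\lambda+\tan\theta_\lambda\,\tilde w_i\cdot v_\lambda$. Averaging over $\tilde w_i$ and integrating by parts therefore gives

$$\mathbb E\big[\xi_i\,(Y_i\cdot r)\mid w_i\big]=\sin\theta_\lambda\ \frac d{d\lambda}\psi_{\tau_\lambda}(w_i\cdot v_\lambda). \tag{13}$$

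For $\psi=\phi$, let $\mathcal Y$ be a $\frac12$-net of the unit sphere of $\mathbb R^W$ with at most $5^W$ points. For $\psi=\phi^2$, let $\mathcal Y$ consist of the $2^W$ vectors $W^{-1/2}1_I$. Put

$$B^2=\sup_{y\in\mathcal Y,\ x\in G}\ \sum_iy_i^2\,\xi_i(x)^2 .$$

In the first case $B=O(1)$, because $\phi$ is Lipschitz. In the second case $|\xi_i|=O(1+|X_i\cdot v_\lambda|)$, so $B=O(1+\|(X_i)\|_{\rm op}/\sqrt W)$. In both cases $B$ has bounded $L^W$ norm.

Given $(X_i)$, the function $\Gamma_y=\sum_iy_i\xi_i\,(Y_i\cdot r)$ is a centered Gaussian vector in $L^2(\mu)$. Its mean squared norm is at most $B^2\|r\|^2$. Its variance in a unit direction $h$ is

$$\sum_iy_i^2\Big|\int h\,\xi_i\,r\,d\mu\Big|^2\le B^2\|r\|_{\rm op}^2 .$$

By (F3) and (H3),

$$\Big(\mathbb E\max_{y\in\mathcal Y}\|\Gamma_y\|^W\Big)^{1/W}\le|\mathcal Y|^{1/W}\,O\big(\|r\|+\sqrt W\|r\|_{\rm op}\big)\prec1 ,$$

uniformly in $\lambda$.

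Combine this with (13) and the inequalities of Jensen and Minkowski. The $L^W$ norm of $\max_{y\in\mathcal Y}\|\sum_iy_iF_{\psi,i}\|$ is then $\prec\int_0^1d\lambda/\sin\theta_\lambda$. This integral is finite, since $\sin\theta_\lambda$ is of order $\sqrt{1-\lambda}$. Markov's inequality proves (11), with a factor of $2$ for passing from the net to the sphere.

#### Step 4. The exceptional neurons

For a fixed unit vector $y$, a union bound over chi-squared variables shows that $\max_{|I|\le t}\sum_{i\in I}(w_i\cdot y)^2\prec t$ with overwhelming probability. So with overwhelming probability, outside a negligible set of inputs,

$$\frac1W\sum_{i\in S}(w_i\cdot u)^2\prec\delta,\qquad\frac1W\sum_{i\in S}\big(w_i\cdot(v-v^{(l)})\big)^2\prec\delta^{l+2}\quad(-1\le l\le k). \tag{14}$$

For $j\ge1$, define $\Lambda_\psi(z,z')=\psi_{z''}(z)$, where $z''$ is the point of $[\gamma,s+1]$ nearest to $z'$. For $j=0$, define $\Lambda_\psi(z,z')=\psi(z)$. The function $\Lambda_\phi$ is Lipschitz in both arguments, and the gradient of $\Lambda_{\phi^2}$ is $O(1+|z|)$.

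Let $\tilde\tau=\rho-|v|^2$, which is graded by Lemma 7. Put

$$\Xi_{\psi,i}=\Lambda_\psi(w_i\cdot v,\ \tilde\tau).$$

On $G$ we have $\psi_\tau(z)=\Lambda_\psi(z,\tau)$ and $\tau-\tilde\tau=|u|^2-\rho$. Shrink $G$ by the negligible set in (14). Then (11), (14) and (H3) give

$$\Big\|W^{-1/2}\big(\phi(w_i\cdot u)-\Xi_{\phi,i}\big)_{i\in S}1_G\Big\|_{\rm op}\prec W^{-1/2},\qquad\Big\|\frac{1_G}W\sum_{i\in S}\big(\phi(w_i\cdot u)^2-\Xi_{\phi^2,i}\big)\Big\|\prec W^{-1/2}. \tag{15}$$

Next we show that

$$W^{-1/2}(\Xi_{\phi,i})_{i\in S}\quad\text{and}\quad\frac1W\sum_{i\in S}\Xi_{\phi^2,i}\quad\text{are graded.} \tag{16}$$

By (14) with $l=-1$, both have size $\prec\sqrt\delta$. So zero serves as their approximant of depth $0$.

For $0\le l<k$, replace $\Xi_{\psi,i}$ by $\Lambda_\psi(w_i\cdot v^{(l)},\tilde\tau^{(l)})$. This is computable in depth $l+1$ by Lemma 6(b). By (14), the squared error in the vector is at most a constant times

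$$\frac1W\sum_{i\in S}\Big[\big(w_i\cdot(v-v^{(l)})\big)^2+(\tilde\tau-\tilde\tau^{(l)})^2\Big]\prec\delta^{l+2}.$$

By Cauchy–Schwarz and (14), the error in the scalar is $\prec\delta^{1/2}\delta^{(l+2)/2}$. These bounds give (6) at depth $l+1$, which proves (16).

#### Step 5. Closing the induction

Let $V_{\psi,i}=\Pi_\psi(w_i;\cdot)$ for $i\notin S$, and $V_{\psi,i}=\Xi_{\psi,i}$ for $i\in S$. Define

$$v^+=\big(1,\ W^{-1/2}V_{\phi,i}\big)_i,\qquad\rho^+=1+\frac1W\sum_iV_{\phi^2,i},\qquad\bar u=\big(1,\ W^{-1/2}\zeta(w_i)\big)_i,\qquad e^+=\frac{\bar u}{|\bar u|}.$$

Let $G^+$ be $G$ with all negligible sets of inputs from Steps 2–5 removed. By (10) and (16), $v^+$ and $\rho^+$ are graded.

*Property (H1).* Each of $|u^+(x)|^2$, $u^+(x)\cdot u^+(x')$, $\bar u\cdot u^+(x)$ and $|\bar u|^2$ equals $1$ plus an average of $W$ i.i.d. subexponential variables. By Bernstein's inequality, each is within $\sqrt\delta$ of its mean with overwhelming probability.

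By (H1) for layer $j$ and the Hölder continuity noted in App. A, these means are $s^+,p^+,p^+,p^+$ up to $O(W^{-\eta/2})$, outside negligible sets. This gives (H1) with an exponent that does not depend on $\varepsilon$.

*Property (H2).* Let $U$ be one of $\Pi_\phi^2$, $\zeta\Pi_\phi$ and $\Pi_{\phi^2}$. By (T3), outside a negligible set we have $|U(w_i;x)|\le M$ for all $i\notin S$, where $M$ is a power of $\log W$. So these terms equal their truncations to $[-M,M]$.

Apply Hoeffding's inequality to all $W$ truncated terms. With overwhelming probability their average is within $M\sqrt\delta$ of its mean. Removing $S$ changes the average by at most $M\delta$. Truncation changes the mean by $o(1)$, because $\mathbb EU^2=O(1)$. Therefore

$$\frac1W\sum_{i\notin S}U(w_i;x)=\mathbb EU+o(1).$$

The contributions of $S$ to $v^+$ and $\rho^+$ have size $\prec\sqrt\delta$. Now (9) yields (H2), with $\gamma^+=\pi_D/2$.

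*Property (H3).* The first two bounds follow from (T1) for $i\notin S$ and from (15) for $i\in S$. For the second bound, apply (T1) with $y=W^{-1}1_{S^c}$. For the third, the indices outside $S$ contribute at most $\varepsilon^2/2$ to $\|r^+\|^2$, by (T2). Those in $S$ contribute $\prec\delta$, by (14).

This proves Proposition 8. ∎

### C.3 The readout

Apply Proposition 8 to layer $L$ with accuracy $\varepsilon/2$, and put $c=a\cdot v^{(k)}$. With overwhelming probability all weights are polynomially bounded. Then $c\in\mathcal C_k(O(1))$, and $f$ and $c$ are polynomially bounded. The complement of $G$ therefore contributes $o(1)$ to $\|f-c\|$.

On $G$ we have $f-c=a\cdot y$, where $y=r+(v-v^{(k)})1_G$. We may assume that (6) holds on $G$. Then

$$\|y\|\le\varepsilon/2+o(1),\qquad\|y\|_{\rm op}\prec W^{-1/2}+\delta^{(k+1)/2}.$$

The vector $a$ is independent of $y$. By (F3), with overwhelming probability,

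$$\|a\cdot y\|\le\|y\|+\sqrt t\,\|y\|_{\rm op}.$$

Both $t/W$ and $t\delta^{k+1}=W^{(k+2)\beta'-(k+1)}$ are negative powers of $W$, because $\beta'<\frac{k+1}{k+2}$. Hence $\|f-c\|\le\varepsilon$ for large $d$. The total failure probability is $e^{-\Omega(t)}\le\exp(-W^\beta)$. ∎

## Appendix D. Proof of Theorem 2

Let $J=L-k$. We leave the first $J$ layers untouched and place the circuit in the last $k$.

By Lemma 6(d), $c$ is uniformly within $1/d$ of a circuit of polynomial size and weights whose $l$-th layer has activation $\phi_{s_{J+l-1}}$. Its *level-$l$ functions* are the pre-activations of its layer $l+1$ when $l<k$, and its output when $l=k$.

Call a quantity *small* if it is at most $d^{O(1)}W^{-\eta}$ for a fixed $\eta>0$. For large $C'$, small quantities tend to zero when $W\ge d^{C'}$.

We define a law $Q$ on the weights, one layer at a time. Each hidden weight vector is a fresh standard Gaussian plus a shift that depends only on the earlier layers. We show that for $0\le l\le k$ the following holds with $Q$-probability $1-o(1)$:

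> **(R$_l$)** Every level-$l$ function is within small $L^2(\mu)$ distance of $y\cdot u_{J+l}$ for some $y$ with $|y|^2\le d^{O(1)}W^{l/(k+1)}$.

If (R$_l$) fails, all later shifts are set to zero.

**The base case.** If $J=0$, the level-$0$ functions are affine and have the exact form $y\cdot u_0$.

Let $J\ge1$, and let $\nu$ be the uniform measure on the sphere. On spherical harmonics of degree $q$, the kernel $(x\cdot x')^q$ has eigenvalue $q!/\big(d(d+2)\cdots(d+2q-2)\big)$. All Taylor coefficients of $K_J$ are positive, so its eigenvalues in degrees at most $C$ are at least $d^{-O(1)}$. Each level-$0$ polynomial can therefore be written on the sphere as

$$\int K_J(x\cdot x')h(x')\,d\nu(x'),\qquad\|h\|_{L^2(\nu)}\le d^{O(1)}.$$

Take $y=\int hu_J\,d\nu$. Then (R$_0$) follows from (5), Markov's inequality and a union bound over polynomially many functions.

**The shifts.** Given (R$_{l-1}$), assign $n_l=\lceil W^{1-l/(k+1)}\rceil$ distinct neurons of layer $J+l$ to each gate in layer $l$ of the circuit. There are enough neurons when $C'$ is large. Shift each of them by the vector $y$ that represents the gate's pre-activation. The total squared shift in the layer is at most

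$$d^{O(1)}\,n_l\,W^{(l-1)/(k+1)}\le d^{O(1)}W^{k/(k+1)}. \tag{17}$$

With probability $1-o(1)$, all the fresh Gaussian matrices have norm at most $3\sqrt W$. On this event, (17) and the Lipschitz property of $\phi$ show that each $u_j$ is uniformly bounded. They also show that it is uniformly within small distance of its unshifted counterpart. By (5), with probability $1-o(1)$,

$$\big\||u_j|^2-s_j\big\|\quad\text{and}\quad\big\|u_j(x)\cdot u_j(x')-K_j(x\cdot x')\big\|_{L^2(\mu\otimes\mu)}\quad\text{are small.} \tag{18}$$

**The induction step.** Write $u=u_{J+l-1}$, and consider the neurons assigned to a gate with pre-activation $z(x)$. Given the earlier layers, the average of their outputs has mean $\phi_{|u|^2}(y\cdot u)$ and variance $O(1/n_l)$. By (R$_{l-1}$) and (18), this mean is within small distance of the gate's value $\phi_{s_{J+l-1}}(z)$.

The average is the inner product of $u_{J+l}$ with a vector of squared norm $W/n_l\le W^{l/(k+1)}$. Level-$l$ functions are affine combinations of the gate values with polynomial coefficients. Markov's inequality and a union bound now give (R$_l$).

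**The readout.** We must also suppress the random part of $a\cdot u_L$. Write $K_L(z)=\sum_qb_qz^q$, and choose $D$ with $\sum_{q>D}b_q\le\varepsilon^2/100$. The part of $K_L$ of degree at most $D$ has rank at most $n=(d+1)^D$. So the eigenvalues of $K_L$ on $L^2(\mu)$ beyond the first $n$ sum to at most $\varepsilon^2/100$.

The matrix $\Sigma=\int u_Lu_L^{\mathsf T}d\mu$ has the same nonzero eigenvalues as the kernel $u_L(x)\cdot u_L(x')$. By (18), its trace and the sum of its first $n$ eigenvalues differ from those of $K_L$ by small amounts.

Let $M$ multiply the top $n$ eigenvectors of $\Sigma$ by $1/d$ and fix their orthogonal complement. Set $a=y+Ma^0$, where $y$ is given by (R$_k$) and $a^0$ is a fresh standard Gaussian. On the events above,

$$\mathbb E_{a^0}\|Ma^0\cdot u_L\|^2\le\varepsilon^2/100+o(1).$$

So the event $E=\{\|f-c\|\le\varepsilon\}$ has $Q(E)\ge\frac12$ for large $d$.

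By the chain rule for relative entropy, (17) and (R$_k$),

$$\mathrm{KL}(Q\,\|\,P_0)\le d^{O(1)}W^{k/(k+1)}+n\log d .$$

The data-processing inequality gives $Q(E)\log\frac1{P_0(E)}\le\mathrm{KL}(Q\,\|\,P_0)+\log2$. The theorem follows. ∎

## Appendix E. Proof of Theorem 3

Let $\mathcal Z=\mathbb E_{P_0}e^{-\mathcal L/2\sigma^2}$ be the partition function.

### E.1 Lower bounds

The second moment $\mathbb E_{P_0}f(x)^2$ is uniformly bounded. Jensen's inequality therefore gives $\mathcal Z\ge e^{-O(N)}$, for each loss in (4) and every dataset. The posterior density with respect to $P_0$ is thus at most $e^{O(N)}$. Rubin et al. (2025) use the same comparison.

Fix $\varepsilon>0$, and apply Theorem 1 with an exponent strictly between $\beta$ and $\beta_{k+1}$. Its exceptional event then has posterior probability $o(1)$. Outside this event, $f$ is within $\varepsilon$ of a circuit $c_f\in\mathcal C_k(C)$, and $[f]$ is within $\varepsilon$ of $[c_f]$. Letting $d\to\infty$ and then $\varepsilon\to0$ proves the lower bound in (b).

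For the posterior mean, put $c_f=0$ on the exceptional event. By Cauchy–Schwarz under $P_0$ and the density bound, this event contributes $o(1)$ to $\langle\|f\|\rangle$. Hence

$$\|\langle f\rangle-\langle c_f\rangle\|\le\varepsilon+o(1).$$

The circuits $c_f$ are polynomially bounded. So some average of polynomially many independent draws of $c_f$ lies within $1/d$ of $\langle c_f\rangle$. This average belongs to $\mathcal C_k(O(1))$, with a constant independent of the dataset. The lower bounds in (a) and (c) follow.

### E.2 Upper bounds

Fix $C$ and $\varepsilon$. Let $c\in\mathcal C_k(C)$ and $E=\{\|f-c\|\le\varepsilon\}$. Since $\beta>\beta_k$, Theorem 2 gives $-\log P_0(E)=o(N)$ for all large $A$, uniformly in $c$.

Let $\mathrm{KL}$ denote the relative entropy of the posterior with respect to $P_0$. The Gibbs variational principle, tested on $P_0(\cdot\mid E)$, gives

$$\frac{\langle\mathcal L\rangle}{2\sigma^2}+\mathrm{KL}=-\log\mathcal Z\le\frac{\mathbb E_{P_0}[\mathcal L\mid E]}{2\sigma^2}+o(N). \tag{19}$$

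In the EK ensemble this yields

$$\big\langle\|f-g\|^2\big\rangle\le(\|c-g\|+\varepsilon)^2+o(1).$$

Optimizing over $c$, and then taking $C$ large and $\varepsilon$ small, proves the upper bound in (a). The middle inequality in (a) is Jensen's.

For finite datasets we use the information inequality of Zhang (2006), whose short derivation we include. Write $\mathcal L/2\sigma^2=\sum_n\ell_f(x_n)$, and put

$$I(f)=-\log\int e^{-\ell_f}d\mu .$$

For each $f$ we have $\mathbb E_D\,e^{NI(f)-\mathcal L/2\sigma^2}=1$. The Donsker–Varadhan inequality and Jensen's inequality therefore give

$$N\,\mathbb E_D\langle I\rangle\le\mathbb E_D\Big[\frac{\langle\mathcal L\rangle}{2\sigma^2}+\mathrm{KL}\Big]. \tag{20}$$

For both finite-data losses, $\ell_f\ge([f]-g)^2/2\sigma^2$, and $([f]-g)^2\le4$. By concavity of $1-e^{-z}$,

$$I(f)\ge\int(1-e^{-\ell_f})\,d\mu\ge\frac{\|[f]-g\|^2}{2\sigma^2\kappa_\sigma}.$$

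Combining this with (19) and (20), we obtain

$$\mathbb E_D\big\langle\|[f]-g\|^2\big\rangle\le\frac{\kappa_\sigma}N\,\mathbb E_{P_0}\big[\mathbb E_D\mathcal L\mid E\big]+o(1).$$

On $E$, the quantity $\mathbb E_D\mathcal L/N$ is at most $(\|[c]-g\|+\varepsilon)^2$ in case (b), and at most $(\|c-g\|+\varepsilon)^2$ in case (c). Optimizing as before completes the proof. ∎

## Appendix F. Proof of Proposition 5

Parity is orthogonal to every polynomial of degree less than $d$, so $\Delta_0=1$. It agrees with a piecewise linear function of the sum of the bits, so $\Delta_1=0$.

For $g=g_{\rm GIP}$, one hidden layer computes

$$\prod_jb_{ij}=\mathrm{ReLU}\Big(\sum_jb_{ij}-q+1\Big).$$

A second hidden layer computes the parity of these values. Hence $\Delta_2=0$.

Let $P$ be a real polynomial of degree less than $q$, and fix the bits outside the array. Each monomial of $P$ omits at least one of the $q$ columns. So $e^{iP}=\prod_{j\le q}h_j$, where $|h_j|=1$ and $h_j$ does not depend on column $j$.

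Apply Cauchy–Schwarz once for each column, introducing an independent copy $b'$ of the array. This removes all the factors $h_j$ and gives

$$\big|\mathbb E\,g\,e^{iP}\big|^{2^q}\le\Big(\mathbb E\,(-1)^{\prod_{j\le q}(b_{1j}+b'_{1j})}\Big)^n=(1-2^{1-q})^n .$$

Thus $|\mathbb E\,ge^{iP}|\le\exp(-2n/4^q)$, which decays faster than every power of $d$.

By Fejér approximation, each $c\in\mathcal C_1(C)$ is uniformly within $1/d$ of a linear combination of functions $e^{iP}$ with $\deg P\le C$ and polynomial total weight. For large $d$ we have $q>C$. Therefore $\mathbb E\,gc=o(1)$, uniformly in $c$, and $\|g-c\|^2\ge1-o(1)$. The zero circuit has error $1$, and depth $0$ is contained in depth $1$. So $\Delta_0=\Delta_1=1$. ∎
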